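# Freezing before the core: Long-range frustration and its critical exponent in planted random K-SAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variables of a solution cluster can be frozen by a frozen core, which the whitening algorithm detects, or by long-range frustration, which it does not. We prove that for planted random $K$-SAT solutions the second mechanism acts first, and we determine the exponent of its onset. The result holds for every $K\ge3$, provided that clauses with two true literals have positive density. Let the number of uniquely satisfied clauses per variable lie $N^{-\theta}$ below its value at the core transition, with $0<\theta<1/2$. With high probability the planted solution is completely whitable. Its cluster has $o(N)$ frozen variables if $\theta<\theta_K$, and an explicit positive fraction of frozen variables if $\theta>\theta_K$. Here $\theta_K=2b/(4b+1)$, where $b$ solves a mode-coupling equation. For $K=3$ one has $\theta_3\approx0.415$, and about $71.5\%$ of the variables freeze. The freezing statement also holds for uniformly random solutions of not-all-equal $K$-SAT with $K\ge6$.

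## I. Introduction

The cluster of a solution of a $K$-SAT formula consists of the solutions that can be reached from it by single-variable flips through solutions. A variable is *frozen* if it is constant on the cluster. Freezing is usually diagnosed by Parisi's whitening algorithm [2]. The variables that it leaves unmarked form the frozen core, and they are certainly frozen.

Li, Ma and Zhou [1] pointed out that the converse can fail. Whitening checks that each clause blocking a flip can be released, but not that all these releases are compatible. They gave a four-variable example and argued, following Ref. [3], that such *long-range frustration* freezes extensively many variables of some solutions of large random formulas. In their tests on planted solutions they found no sign of it.

The rigorous results on freezing known to us all rest on cores [4,5,6]. For not-all-equal SAT and related models at large $K$, Molloy and Restrepo [5] showed that freezing and core formation have the same limiting threshold. Wang, Yin, Yu and Zhang [6] located the corresponding transition of random $K$-SAT at large $K$. They also showed that the solution space is already shattered slightly below it, although every variable can still be flipped there. These results leave open whether frustration alone ever freezes a typical solution.

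We show that it does in the planted ensemble of Ref. [1]. If uniquely satisfied clauses are added one at a time, the core appears at $z_cN\pm N^{1/2+o(1)}$ such clauses, for an explicit constant $z_c$. The cluster freezes $N^{1-\theta_K+o(1)}$ clauses earlier, which is about $N^{0.585}$ for $3$-SAT. Freezing therefore takes place outside the scaling window of the core.

The exponent has a simple interpretation. At distance $\delta$ from the core transition, flipping a typical variable of the future core requires about $m=\delta^{-1/(2b)}$ chains of flips. Each chain forces about $1/\delta$ further flips. Two given flips are incompatible with probability of order $1/N$, so there are about $m^2/(N\delta^2)$ conflicts. They can be avoided only while this number is much smaller than $m$.

The exponent $b$ and the scale $1/\delta$ come from the tree calculations of Montanari and Semerjian [7] and Semerjian [8]. We use those calculations as motivation and prove the estimates that we need. Our treatment of disagreement sets in Sec. IV A is related to the auxiliary cores of Ref. [6].

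Section II defines the ensemble and states the theorem. Section III treats whitening. Section IV proves freezing for $\theta>\theta_K$, and Sec. V proves its absence for $\theta<\theta_K$. Section VI treats not-all-equal SAT, and Sec. VII concludes.

## II. Planted random K-SAT formulas

Fix $K\ge3$ and put $r=K-1$. A planted formula on $N$ variables comes with a solution $\sigma^*$. For $1\le j\le K$ it has $M_j$ clauses with exactly $j$ literals true under $\sigma^*$. The clauses occupy distinct uniformly random $K$-sets of variables, with the true literals in uniformly random positions. Put $z=M_1/N$. For $K=3$ this covers the type-B formulas of Refs. [1,9], where $M_1=3q_2\alpha N$ and $M_2=3q_1\alpha N$ up to fluctuations of order $\sqrt N$.

We identify an assignment with the set $S$ of variables at which it differs from $\sigma^*$. Thus $S$ is a solution exactly when every clause whose true variables all lie in $S$ also has a false variable in $S$.

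A clause with one true literal is *critical*. Its true variable is its *owner*, and its $r$ false positions are its *slots*. It *meets* a set if some slot holds a member of that set. The *list* of a variable consists of the critical clauses that it owns. Whitening repeatedly marks each variable whose listed clauses all meet the marked set. The solution is *completely whitable* if every variable is eventually marked.

Let $\mu>0$ solve $e^\mu-1=r\mu$, and put
$$w=e^{-\mu},\qquad \rho=1-w,\qquad z_c=\mu/\rho^{\,r},\qquad \lambda=\frac{(r-1)w}{\rho}=\frac{r-1}{r\mu}.$$
The region $x^{1/\beta}+y^{1/\beta}\le1$ of the unit square has area
$$g(\beta)=\frac{\Gamma(1+\beta)^2}{\Gamma(1+2\beta)},$$
which decreases in $\beta$. Define $b$ and $\theta_K$ by
$$g(b)=\lambda,\qquad \theta_K=\frac{2b}{4b+1}.\tag{1}$$
For $K=3$ we have $z_c\approx2.45541$, $\rho\approx0.71533$, $b\approx1.222$ and $\theta_3\approx0.415$.

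For $K=3,4$ the values of $\lambda$ are about $0.398$ and $0.350$. For $K\ge5$ we have $\lambda<1/\mu<0.43$. Hence, for every $K\ge3$,
$$\lambda<7/15,\qquad b>1,\qquad \gamma:=\frac2{1-\lambda}<\frac{15}4.\tag{2}$$

**Theorem.** *Fix $K\ge3$ and $0<\theta<1/2$. Suppose that all $M_j=O(N)$, that $M_2/N$ is bounded away from zero, and that*
$$z=z_c-\delta,\qquad \delta=N^{-\theta+o(1)}.$$
*With probability tending to one (w.h.p.), $\sigma^*$ is completely whitable and the following hold.*

*(a) If $\theta<\theta_K$, its cluster has $o(N)$ frozen variables.*

*(b) If $\theta>\theta_K$, its cluster has $(\rho+o(1))N$ frozen variables. For some constant $\epsilon_0>0$, all but $o(N)$ of them stay frozen even if each step may flip $\epsilon_0N/2$ variables.*

In the proof, the numbers of clauses are Poisson and their positions are filled independently and uniformly. The lists are then independent, each with a Poisson$(z)$ number of clauses.

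This change of model is harmless. With probability bounded away from zero, no clause repeats a variable and no two clauses share their variable set. The clause counts fluctuate by $o(\delta N)$, and each required upper or lower bound is monotone under adding clauses.

Throughout, $c$ and $C$ denote positive constants, and immaterial rounding is omitted.

## III. The first mechanism: Frozen-core formation

We use a device familiar from bootstrap percolation [10].

**Lemma 1.** *Let slots be filled independently and uniformly from a finite set of variables. Order these variables one at a time. Each choice may depend on the list lengths, on independent randomness, and on which slots hold the variables already chosen. Then the ranks of the slot contents are independent and uniform.*

*Proof.* Given the ranks, we can rerun the procedure and recover the contents. The map from contents to ranks is therefore a bijection. ∎

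Consider any fixed family of $N^{O(1)}$ properties of a list, expressed in ranks. By Lemma 1 and Hoeffding's inequality, w.h.p. all their frequencies are within $N^{-1/2}\ln N=o(\delta)$ of their probabilities.

In particular, one round of whitening changes the marked fraction from $t$ to $\varphi_z(t)+o(\delta)$, where
$$\varphi_z(t)=\exp[-z(1-t)^r].$$
At $z=z_c$ this curve touches the diagonal at $w$ and lies above it elsewhere in $[0,1)$. Tangency gives $z_crw\rho^{r-1}=1$, and Taylor expansion gives, for either sign of $\delta$,
$$\varphi_{z_c-\delta}(w+v)-(w+v)=w\rho^r\delta+\frac{1-\lambda}{2w}v^2+O(|v|^3+|\delta v|+\delta^2).\tag{3}$$

At $z=z_c-\delta$, whitening therefore leaves only $o(N)$ variables. If it leaves $j\ge1$ variables, each of them owns a clause lying inside that set. The expected number of such $j$-sets is at most $\binom Nj[z(j/N)^r]^j\le(ezj/N)^j$. The sum over $1\le j\le cN$ is $o(1)$. Hence $\sigma^*$ is w.h.p. completely whitable.

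Next, suppose a variable is marked within $d$ rounds and its neighborhood of radius $d+1$ is a tree. Choose an earlier marked variable in each clause of its list, continue recursively, and flip the chosen variables from the leaves upward. This shows that the variable is not frozen. Letting $N\to\infty$ and then $d\to\infty$, we find that at most $(\rho+o(1))N$ variables are frozen.

## IV. The second mechanism: Freezing by long-range frustration

To identify the future core, add artificial critical clauses that raise $z$ to $z_c+\delta$. Let $W$ be the set whitened in the enlarged formula. Let $V$ be its complement, and put $n=|V|$. By Eq. (3), w.h.p. $w-|W|/N\asymp\sqrt\delta$.

A real critical clause is *inner* if its owner and all its slots lie in $V$. Given $W$, the lists of $V$ are independent. Each is conditioned only to contain a real or artificial clause with all slots in $V$. The probabilities $p_j$ of owning $j$ inner clauses therefore satisfy
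$$p_0=O(\delta),\qquad 1-C\sqrt\delta\le rp_1\le1,\qquad p_2/p_1\to\mu/2,\qquad p_j\le C^j/j!.\tag{4}$$

A *support* is a set $X\subseteq V$ with a chosen slot in every inner clause owned by $X$, such that each chosen slot holds a member of $X$. Draw an arrow from the owner to that member, which we call a *helper*. A *top* is a member with no incoming arrow. The *branching number* of $X$ is
$$\operatorname{br}(X)=\sum_{v\in X}(d_v-1)_+,$$
where $d_v$ counts the inner clauses of $v$. For any solution $S$, the set $S\cap V$ is a support under some choice of helpers.

We show first that frustration limits the branching number, and then that most variables need more branching than this limit allows.

### A. Conflicts limit the branching

Let $L$ be the largest power of two with $\delta L^2\le c_0$, where $c_0$ is small. Let $\ell_0$ be a large constant power of two. Below, $\ell$ ranges over the powers of two in $[\ell_0,L]$. Since $\theta<1/2$, we have $NL^{-4}\ge N^c$.

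**Lemma 2.** *For $1\le s\le N\ell^{-5/2}$, the expected sum of $2^{\operatorname{br}(X)}$ over supports with $s$ members and $t$ tops is at most $3s\,e^{s/\ell}n^t/t!$.*

*Proof.* Keep one incoming arrow at each member that is not a top. The kept arrows form $t$ trees and some unicyclic components.

After summing over variable names, each top contributes a factor $n$. Each kept arrow contributes $r$, and each remaining arrow contributes at most $r\xi$, where $\xi=s/n$. Put
$$P(x)=p_0+\sum_{j\ge1}2^{j-1}p_j(rx)^j.$$
For small $x$, Eq. (4) gives $P(x)\le p_0+x+Cx^2$ and $P'(x)\le1+Cx$.

Give each member an extra weight $e^{-1/\ell}$. The total weight $G$ of rooted trees is the least solution of $G=e^{-1/\ell}P(G+\xi)$. For a small constant $c_1$, the value $c_1/\ell$ is a supersolution, so $G\le c_1/\ell$.

A cycle vertex with its attached trees has weight $e^{-1/\ell}P'(G+\xi)\le1$. The trees thus contribute at most $n^t/t!$, and the unicyclic components at most $\exp(\sum_{j\le s}1/j)\le3s$. Removing the extra weights proves the bound. ∎

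For a support $X$, define $\widehat X$ by starting from $X$ and performing $\ell$ rounds of the following operation: add every variable of $V$ whose inner clauses all meet the current set.

**Lemma 3.** *W.h.p. the following hold for every $\ell$ and every support $X$ with $s\le N\ell^{-5/2}$ members and at most $s/\ell$ tops.*

*(a) $|\widehat X|\le N/\ell$.*

*(b) If $s\ge N\ell^{-3}\ln^6\ell$, no solution $S$ satisfies $X\subseteq S\cap V\subseteq\widehat X$.*

*Proof.* We first simplify the conditioning. Call a set *fixed* if its members are exactly the variables whose real and artificial critical clauses all meet it. The expected number of fixed sets of a given size is a binomial point probability, so it is at most one.

It therefore suffices to prove failure probability $N^{-\omega(1)}$ conditional on a specified set $W$, of the size above, being fixed. Under this conditioning all lists are independent, and Eq. (4) still holds. The clauses meeting $W$ keep their original Poisson law and are independent of the inner clauses.

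(a) Condition on the lists of $X$. Apply Lemma 1 to the other lists, ordering $X$ first and then the successive rounds. Put $a_i=ic_2n/\ell^2$ for $i\le\ell+1$, with $c_2$ small.

The number of other variables whose inner clauses all meet the first $a_i$ variables is binomial. Its mean is at most $np_0+a_i+Ca_i^2/n$. Choose $c_2$, then $c_0$, then $\ell_0$, so that this mean plus $s$ is at most $a_i+\frac34c_2n/\ell^2$.

By Bernstein's inequality, the set after round $i$ has size at most $a_{i+1}$ for all $i\le\ell$, except with probability $\ell\exp(-cN\ell^{-3})$. By Lemma 2, the expected number of supports in question is at most $\exp(CN\ell^{-7/2}\ln\ell)$. This proves (a).

(b) Condition on the inner clauses, and suppose (a) holds. Consider a real critical clause with one slot in $W$ and all other slots in $V\setminus\widehat X$. If its owner belongs to a solution $S$ as in (b), its variable in $W$ is *forced* to belong to $S$. Each variable owns a Poisson number of these clauses, with mean
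$$\zeta=zr\frac{|W|}N\left(\frac{n-|\widehat X|}N\right)^{r-1}\ge1-C/\ell.$$

Explore the forced variables from $X$, one owner at a time. After $i$ owners, the number found has law $\operatorname{Bin}(|W|,1-e^{-\zeta i/|W|})$, if we continue with dummy owners after termination. Termination at time $i$ requires this number to equal $i-s$.

Put $j=s\ell/\ln^2\ell$. For $i\le s+j$, the mean is at least $i-Ci/\ell-Ci^2/N\ge i-s/2$. Thus at least $j$ variables are forced, except with probability
$$N\exp(-cs^2/j)=N\exp[-c(s/\ell)\ln^2\ell].$$

Now expose the clauses with two true literals. Such a clause is violated if both true variables are forced and all false variables lie in $V\setminus\widehat X$. The number of these clauses is Poisson, with mean at least
$$cj^2/N\ge c(s/\ell)\ln^2\ell.$$

The probability that $S$ exists is therefore at most $2N\exp[-c(s/\ell)\ln^2\ell]$. Lemma 2 bounds the expected number of supports by $\exp[C(s/\ell)\ln\ell]$. Since $s/\ell\ge N^c$, a union bound completes the proof. ∎

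Put $\epsilon_0=\ell_0^{-5/2}$ and $m=N\delta^2\ln^7N$.

**Proposition 4.** *W.h.p., every solution $S$ with $|S\cap V|\le\epsilon_0N$ has $|S\cap V|\le N/L$. Moreover, each member of $S\cap V$ lies in a support with branching number at most $m$.*

*Proof.* Fix helpers in $S\cap V$. Among its subsets closed under arrows, maximize
$$|X|-\ell\cdot(\text{number of tops of }X),$$
and let $X_\ell$ be a largest maximizer. Comparison with the empty set shows that $X_\ell$ has at most $|X_\ell|/\ell$ tops. Comparing the two optimality inequalities at $\ell$ and $2\ell$ gives $|X_{2\ell}|\le|X_\ell|$.

Adding everything reachable from a variable $v$ creates at most one top, and none if $v$ lies on a cycle. Hence there is no cycle outside $X_\ell$, and each variable reaches fewer than $\ell$ variables outside $X_\ell$. It follows that $S\cap V\subseteq\widehat{X_\ell}$.

Initially $|X_{\ell_0}|\le N\ell_0^{-5/2}$. Whenever $|X_\ell|\le N\ell^{-5/2}$, Lemma 3(b) gives
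$$|X_{2\ell}|\le|X_\ell|<N\ell^{-3}\ln^6\ell\le N(2\ell)^{-5/2}.$$
Induction gives $|X_L|\le NL^{-3}\ln^6L$, and Lemma 3(a) gives $|S\cap V|\le N/L$.

The variables reachable from any $v\in S\cap V$ form a support with at most one top and $s\le|X_L|+L$ members. By Lemma 2 and Markov's inequality, w.h.p. every such support has branching number at most $C(s/L+\ln N)\le m$. ∎

### B. Most variables need more branching

**Proposition 5.** *If $\theta>\theta_K$, then w.h.p. only $o(N)$ variables lie in a support with branching number at most $m$.*

*Proof.* The assumption says that $1-2\theta<\theta/(2b)$. Choose $\beta>b$ and $\epsilon>0$ such that
$$y_0=\sqrt\delta\,N^\epsilon\quad\text{satisfies}\quad m\le y_0^{-1/\beta}N^{-\epsilon}.\tag{5}$$
Erase the inner clauses of each variable independently with probability $y_0^2$. Supports remain supports, and their branching numbers do not increase. Now $p_0\sim y_0^2$ and $0\le1-rp_1=o(y_0)$.

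*Step 1: the cost of a tree.* Let $h(v)$ be the least number of leaves in a finite tree of helpers rooted at $v$, counting repetitions. If there is no such tree, put $h(v)=\infty$. Thus $h(v)=1$ if $v$ has no inner clause, and otherwise
$$h(v)=\sum_{a}\min_{u\in a}h(u),$$
where $a$ runs over its inner clauses and $u$ over their slots.

Order the variables by increasing cost using Knuth's version of Dijkstra's algorithm [11]: always select a variable of least cost as computed from the variables already selected. Lemma 1 applies to this order. Let $h_t$ be the cost at rank $tn$, and let $Y(x)$ be the fraction of variables with cost at most $x$.

Put $\kappa=r^2p_2$, and take $t\le1/\ln N$. Among the variables whose inner clauses all meet the first $tn$ variables:

- those with one clause have frequency $t-\lambda\kappa t^2+o(t^2+y_0^2)$;
- for those with two clauses, the two least ranks $(t_1n,t_2n)$ have probability density $\kappa+o(1)$ in $(t_1,t_2)$;
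- those with more clauses have frequency $o(t^2+y_0^2)$.

Choose $t\le1/\ln N$ to maximize $t/h_t^\beta$. Then $h_{t'}\ge h_t(t'/t)^{1/\beta}$ for $t'\le t$. Every two-clause variable among the first $tn$ therefore satisfies $(t_1/t)^{1/\beta}+(t_2/t)^{1/\beta}\le1$. Counting these first $tn$ variables gives
$$t\le y_0^2+t-\kappa[\lambda-g(\beta)]t^2+o(t^2+y_0^2).$$
Since $g(\beta)<\lambda$, the maximizer is $O(y_0)$. Consequently,
$$Y(x)\le Cy_0x^\beta\tag{6}$$
as long as the right side is at most $1/(2\ln N)$.

In the other direction, a variable has cost at most $2x$ if it has no inner clause, one clause of cost at most $2x$, or two clauses of cost at most $x$. For $x\ge1/2$ and $Y(2x)\le1/\ln N$, this gives
$$(\lambda+o(1))\kappa Y(2x)^2\ge y_0^2+\kappa Y(x)^2.$$
By Eq. (2), it follows that $Y(1)\ge cy_0$ and $Y(2x)\ge1.4\,Y(x)$.

Fix a small $\eta>0$ and then a large power of two $R$. Put $U_j=\{v:h(v)\le R^j\}$ for $0\le j\le J$, where $J$ is the last index for which Eq. (6) applies to $x=R^j$. Then
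$$|U_{j-1}|\le\tfrac\eta2|U_j|,\qquad |U_J|=o(n),\qquad R^J=y_0^{-1/\beta}N^{-o(1)}.\tag{7}$$

*Step 2: helpers are rarely shared.* Fix $v$ and $1\le j\le J$. A *fan* is a set $T\ni v$, disjoint from $U_j$, with a helper in $T\cup U_j$ for each inner clause that it owns. All of $T$ must be reachable from $v$.

An arrow into $U_j$ is an *exit*. It is *heavy* if it ends outside $U_{j-1}$. Let $H$ count the heavy exits, and let $E$ count the internal arrows beyond the $|T|-1$ arrows of a spanning tree. We claim that, with probability $1-o(1)$, every fan from $v$ at every level satisfies
$$E\le m+1\quad\Longrightarrow\quad E\le H/\sqrt{\ln N}.\tag{8}$$

For a specified $T$, recompute $U_j$ and $U_{j-1}$ with the variables of $T$ forbidden. The resulting sets are independent of the lists of $T$, and they equal the original sets whenever $T\cap U_j=\varnothing$. We may thus treat them as given. Taking a union bound over dyadic $y\ge cy_0$, assume $y\le|U_j|/n\le2y$ and $|U_{j-1}|/n\le\eta y$.

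Count as in Lemma 2. Give each member extra weight $1+y/4$ and each heavy exit extra weight $\eta$. For each surplus internal arrow, replace the factor $|T|/n$ by $\xi=\eta^2y^2$.

Every member of $T$ has an inner clause. If it has only one, that clause avoids $U_j$, which supplies a factor at most $1-y$. The total weight is therefore bounded by any small $G$ satisfying
$$(1+y/4)\left[(1-y)(G+\xi)+C(G+\xi+3\eta y)^2\right]\le G.$$
For small $\eta$, the choice $G=\eta y$ works.

Undoing the weights, the expected number of fans with given $H$ and $E\ge1$ is at most
$$\eta^{-H}\max_s(1+y/4)^{-s}\left(\frac{s}{n\xi}\right)^E\le\eta^{-H}\left(\frac{CE}{ny^3}\right)^E.$$
For $E\le m+1$, the last parenthesis is at most $\sqrt\delta$. Summing over $H\le E\sqrt{\ln N}$, and then over $E$, $j$ and $y$, gives $o(1)$. This proves Eq. (8).

*Step 3: sharing cannot save a power of $N$.* Suppose $v\notin U_J$ satisfies Eq. (8) and lies in a support with branching number at most $m$. Follow its arrows from $v$, stopping upon entry into $U_j$. This gives nested fans $T_J\subseteq\dots\subseteq T_1$, with parameters $H_j$ and $E_j$. In each fan, the exits and surplus arrows together number at most $m+1$.

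Let $\Phi_j$ be the sum of $h$ over the endpoints of the exits of $T_j$, with multiplicity. To start the recursion, put $T_{J+1}=\varnothing$ and give it one artificial exit into $v$, of value $\Phi_{J+1}=R^J$.

At each member of $T_j\setminus T_{j+1}$, the capped cost $\min(h,R^{j+1})$ is at most its sum over the helpers. Sum these inequalities. Each such member receives an arrow, either from another such member or as an exit of $T_{j+1}$. After cancelling one such arrow per member, at most $E_j$ arrows into $T_j$ remain. Hence
$$\Phi_{j+1}\le\Phi_j+R^{j+1}E_j\le\Phi_j\left(1+\frac{R^2}{\sqrt{\ln N}}\right),$$
where we used Eq. (8) and $\Phi_j\ge R^{j-1}H_j$.

Since $J=O(\ln N)$, Eq. (7) yields
$$R(m+1)\ge\Phi_1\ge y_0^{-1/\beta}N^{-o(1)}.$$
This contradicts Eq. (5). By Markov's inequality, only $o(N)$ variables belong to $U_J$ or violate Eq. (8). ∎

*Proof of part (b) of the Theorem.* By Proposition 4, no solution has $N/L<|S\cap V|\le\epsilon_0N$. A sequence of solutions from $\sigma^*$, with steps of size at most $\epsilon_0N/2$, cannot cross this gap. By Propositions 4 and 5, all such sequences together change only $o(N)$ variables of $V$. Finally, $|V|=(\rho+o(1))N$, and Sec. III gives the matching upper bound. ∎

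## V. Avoiding the conflicts before the freezing point

Assume now that $\theta<\theta_K$. Choose $\beta\in(1,b)$ and $\epsilon>0$ such that
$$\theta\left(2+\frac1{2\beta}\right)<1-2\epsilon.\tag{9}$$

Join the first two true variables of each noncritical clause by a *conflict edge*. Loops may be ignored by the reduction in Sec. II. These edges occur independently with probability $O(1/N)$, and independently of the lists.

Call a set *flippable* if it spans no conflict edge and can be ordered so that every critical clause of each member meets the earlier members. Flipping its members in this order passes only through solutions. We will place almost every variable in a flippable set.

### A. Whitening in layers

Construct disjoint layers $A_1,A_2,\dots$, and let $t_d$ be the fraction of variables in the first $d$ layers. The *depth* of a critical clause is the index of the first layer that it meets. Let $D$ be the first index with $t_D\ge w$. A clause is *deep* if its depth is at least $D$. For $d\ge D$ put
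$$u_d=t_d-w+c_3\sqrt\delta,\qquad f_d=(u_d/u_D)^{1/\beta}.$$

The layer $A_{d+1}$ consists of all unused variables whose listed clauses have depth at most $d$. While $d\ge D$ and $u_d\le u_*$, we also require
$$\sum_{\text{deep }a\text{ in the list}}f_{\operatorname{depth}(a)}\le f_d.\tag{10}$$
Here $c_3$ and then $u_*$ are chosen small. We stop when $t_d\ge1-\omega$, for an arbitrarily small constant $\omega>0$.

Up to layer $D$ this is ordinary whitening. Equation (3) gives
$$D\asymp\delta^{-1/2},\qquad |A_d|\asymp N/d^2\quad(d\le D),\qquad w-t_d\sim\gamma w/d\quad(1\ll d\ll D).\tag{11}$$
Let $\nu_d$ be the unconditioned mean number of clauses of depth $d$ in a list. Then $\nu_d\asymp d^{-2}$ for $d\le D$, and $\nu_d\sim\gamma/d^2$ for $1\ll d\ll D$.

Beyond layer $D$, Eq. (3) bounds $t_{d+1}-t_d$ by $Cu_d^2$. For a lower bound, note that the least ranks of the clauses in a list, divided by $N$, have Poisson intensity $1/w+O(u_d)$ in the relevant range.

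Up to an error $O(u_d^3)$, Eq. (10) rejects only lists with two deep clauses. Their pairs of least ranks lie in a region of area at most $[1-g(\beta)]u_d^2+O(u_d^3)$, which can be specified using $t_d$ alone. Eligibility is monotone in $d$, so Lemma 1 gives
$$t_{d+1}-t_d\ge(w\rho^r-o(1))\delta+\frac{(1-\lambda)(t_d-w)^2-[1-g(\beta)]u_d^2}{2w}-O(u_d^3)\ge cu_d^2.$$
The last step uses $g(\beta)>\lambda$.

Once $u_d>u_*$, only a bounded number of layers remain. There are thus $O(D)$ layers in all, and
$$|A_d|\asymp u_d^2N\quad(d\ge D),\qquad\sum_{d\ge D}u_d=O(\ln N).\tag{12}$$

From now on, condition on the layers. The lists remain independent, and each is conditioned only on the depths of its clauses. Given their layers, the slot contents are independent and uniform. The *first helper* of a clause of depth $i$ is the variable in its first slot belonging to $A_i$.

### B. Flipping many early variables simultaneously

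In this section put $W=A_1\cup\dots\cup A_{D-1}$. The *tree* of a variable in $W\cup A_D$ is obtained by following first helpers recursively, keeping repeated occurrences as separate nodes.

A clause of depth $i\le D/2$ is *flexible* if it has a slot in $A_{i+1}\cup\dots\cup A_{D-1}$. The first such slot holds its *second helper*. This helper is uniform on that union, which is a fraction at least $c/i$ of $W$. By Eq. (11), the probability of being flexible is at most $C/i$. For $1\ll i\ll D$ it is asymptotic to
$$(r-1)(w-t_i)/\rho\sim\lambda\gamma/i=(\gamma-2)/i.$$

A node is *governed* by the nearest flexible clause above it in its tree, if there is one. Its *weight* $\pi$ is the depth of that clause. An ungoverned node has weight $D$.

**Lemma 6.** *(a) In the tree of a variable of $A_d$, $d\le D$, the expected sum of $\sqrt\pi$ is at most $D^{1/2}d^2N^{o(1)}$.*

*(b) W.h.p., every variable occurs in the trees of at most $CD^2\ln N$ variables of $W$ and at most $CD\ln N$ variables of $A_D$.*

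*Proof.* A variable of $A_d$ has a Poisson$(\nu_i)$ number of clauses at each depth $i<d$, conditioned to be positive at $i=d-1$. Their mean contribution to any nonnegative quantity $x$ is thus at most
$$(\mathcal Mx)_d=x_{d-1}+\sum_{i<d}\nu_ix_i.$$
For $x_d=d^p$ with $p>1$,
$$(\mathcal Mx)_d=d^p\left[1-\frac{p-\gamma/(p-1)+o(1)}d\right]\qquad(1\ll d\ll D).\tag{13}$$
We use such estimates on an interval $d_0\le d\le c_4D$. Outside this interval the loss per step is at most $1+C/d$, and the product of these losses is bounded.

(a) Let $F_d$ be the mean number of ungoverned nodes. It obeys $F\le1+\mathcal MF$, with the term $F_{d-1}$ reduced by the probability of flexibility. Since $p+\gamma-2>\gamma/(p-1)$ for every $p>2$, induction gives $F_d=O(d^p)$.

Let $B_d$ be the mean sum of $\sqrt\pi$ over governed nodes. Then $B\le\mathcal M(B+F')$, where $F'_i=Ci^{-1/2}F_i$. By Eq. (2), $(p+\frac12)(p-\frac12)>15/4>\gamma$. Equation (13) now gives $B_d=O(d^{p+1/2})$. The required expectation is $B_d+\sqrt D\,F_d$, and $p>2$ was arbitrary.

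(b) Fix a variable. Let $X_d$ count the variables of $A_d$ whose trees contain it, and put $x_d=X_d/|A_d|$. Above its own layer, $X_d$ is conditionally binomial, with mean at most $|A_d|(\mathcal Mx)_d$.

Since $\gamma/2<3$, there is a small sequence $y_d\asymp d^{-3}$ such that, with $a_d=y_dN/|A_d|\le1$,
$$y_i\ge c\,i^{-4}+\sum_{i<d\le D}(1+a_d)y_d\,(\mathbf 1_{d=i+1}+\nu_i).$$
Indeed, take a small multiple of $d^{-3}$, and multiply it by $1+C/i$ for each $i\in[d,D]$ outside $[d_0,c_4D]$.

For a binomial variable and $0\le a\le1$, we have $\mathbb Ee^{aX}\le\exp[(a+a^2)\mathbb EX]$. Integrating out the layers from $D$ downward therefore gives
$$\mathbb E\exp\left(c\sum_{d<D}X_d/d^2+cX_D/D\right)\le e.$$
Markov's inequality and a union bound prove (b). ∎

Put $s=N^{1-\epsilon}D^{-3}$.

**Proposition 7.** *Independently draw $s$ uniform requests from $W$ and $s/D$ uniform requests from $A_D$. W.h.p. there is a flippable set $I\subseteq W\cup A_D$, with $|I|\le N^{1-\epsilon/2}/D$, that contains all but $(s/D)N^{-\epsilon/2}$ of the requests.*

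*Proof.* Draw another $s$ uniform variables from $W$ as spares. Consider the trees of all requests and spares, and let $Z$ be the sum of $\sqrt\pi$ over their nodes. By Lemma 6(a) and Eq. (11), w.h.p. $Z\le sD^{3/2}N^{\epsilon/8}$.

A node is *threatened* if a conflict edge joins its variable to that of a node of at least the same weight. Given the trees, this has probability at most $CZ/(N\sqrt\pi)$. The expected total weight of threatened nodes is thus at most $CZ^2/N$. Hence w.h.p.
$$\sum_{\text{threatened nodes}}\pi\le sN^{-2\epsilon/3}.\tag{14}$$

Call a tree *bad* if it has a threatened node that is either ungoverned or governed by a clause also occurring in another tree. By Eq. (14), at most $(s/D)N^{-2\epsilon/3}$ trees are bad for the first reason.

By Lemma 6(b), a given clause occurs in one of the other trees with probability at most $CsD^2\ln N/N=CN^{-\epsilon}\ln N/D$. The nodes governed by shared clauses therefore number at most $sD^{1/2}N^{-7\epsilon/8}$ w.h.p. Each is threatened with probability at most $CZ/N$. Altogether, w.h.p. at most $(s/D)N^{-\epsilon/2}$ trees are bad.

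Initially activate only the trees of the requests. Suppose a governed active node conflicts with an active node of at least the same weight, and its governing clause has not yet been switched. *Switch* that clause as follows.

1. Read unused spares until one lies in the union of layers available to its second helper.
2. Take this spare as the second helper.
3. Activate its tree as a child of the tree containing the node.

Repeat until no switch is called for. The second helpers have not previously been inspected, and every decision uses only spares already read. The procedure therefore generates them with their correct law.

W.h.p. each switch of a clause of depth $i$ consumes at most $i\ln^2N$ spares. Distinct switches correspond to distinct threatened nodes of the respective weights $i$. By Eq. (14), the spares do not run out.

Keep a request if neither its tree nor any descendant tree is bad. Each bad tree excludes at most one request. From each kept request, follow first helpers at unswitched clauses and second helpers at switched clauses.

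The nodes governed by a clause have the same variables and weights in every occurrence of that clause. A switched clause in a nonbad tree therefore occurs in no other tree, and its second helper is the root of a child tree. Thus the descent terminates.

No two nodes reached in this way conflict. Otherwise, one of smaller or equal weight would either make its tree bad or cause its governing clause to be switched. The variables reached form the required set $I$, and $|I|\le Z$. ∎

We henceforth choose such an $I$ by a fixed rule. The rule uses only the lists and conflict edges within $W\cup A_D$ and the two *unordered* collections of requests. The omitted requests then occupy uniformly random positions within each kind.

### C. Flipping a late variable

We first record a property of a variable in $A_d$, $d>D$:
$$\mathbb E[\text{number of deep clauses}]\le1+Cu_d.\tag{15}$$
To see this when $u_d\le u_*$, note that entering $A_d$ with just one deep clause, necessarily of depth $d-1$, has probability of order $u_d^2$.

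Entry with $j\ge2$ deep clauses requires either a clause of depth $d-1$, or a sum in Eq. (10) lying in $(f_{d-2},f_{d-1}]$. By concavity of $u^{1/\beta}$, either condition confines one clause, given the others, to layers of total density $O(u_d^2)$. Its probability is at most $Cu_d^2(Cu_d)^{j-1}/(j-1)!$.

This proves Eq. (15) in that range, and shows that there is just one deep clause with probability at least $1/2$. In the boundedly many remaining layers the mean is $O(1)$, since the conditioning event has probability bounded below.

Fix a large constant $\Lambda$. For a deep clause of depth $i$ with $\Lambda u_i\le u_*$, its *backup* is the variable in its first slot belonging to a layer $i'>i$ with $u_{i'}\le\Lambda u_i$. A backup exists with probability between $c\Lambda u_i$ and $C\Lambda u_i$.

Define the *plan of order $k$* of a variable recursively. A variable of $A_D$ is a leaf. At any later variable, each deep clause leads to the order-$k$ plan of its first helper. If $k\ge1$, it also leads to the order-$(k-1)$ plan of its backup, when there is one. We take $k$ constant and initially generate a fresh list at every node.

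*Size of the plan.* Cutting at backups divides the plan into subtrees. Consider one rooted in a layer $d$ that obeys Eq. (10). It has at most $f_d/f_i$ nodes in layer $i$. The expected sum of $f$ over its backups is therefore at most $C\Lambda^2f_d\sum_i u_i=O(f_d\ln N)$.

The final layers contribute only a constant factor in expectation. Hence w.h.p. the whole plan has at most $D^{1/\beta}N^{o(1)}$ nodes in each layer.

By Eq. (12), the probability of repeating a variable above layer $D$ is then at most $D^{3+2/\beta}N^{-1+o(1)}$. This tends to zero by Eq. (9) and $\beta>1$. The generated plan can thus be coupled to agree w.h.p. with the plan in the formula.

Make a request for each leaf. At each other node, make a request for the first slot in $W$ of each nondeep clause. These requests are independent and uniform in $A_D$ and $W$, respectively. The nondeep clauses form an unconditioned Poisson process of bounded mean.

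By Eq. (9), w.h.p. there are fewer than $s/(2D)$ and $s/2$ requests of the two kinds. Pad them with independent requests and apply Proposition 7.

*Success of the plan.* Call a node *dead* if one of its requests is omitted from $I$. A nonleaf is also dead if it conflicts with $I$ or with an earlier nonleaf, in a fixed ordering of the plan.

Expose the requests and these conflict edges in order. Fewer than half the requests are used, so each is omitted with conditional probability at most twice the overall omitted fraction of its kind. Outside an event of probability $o(1)$, deaths are therefore dominated by independent events. Their probabilities are $2N^{-\epsilon/2}$ at leaves and
$$p=CN^{-\epsilon/2}/D$$
at other nodes.

A node *works* if it is not dead and each of its deep clauses has a working child. Let $q_d^{(k)}$ be the probability that an order-$k$ plan rooted in $A_d$ fails under the independent deaths. Put $q=N^{-\epsilon/4}$. Then $q_D^{(k)}\le q$ and $p=o(qu_d)$.

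Even if backups are ignored, Eq. (15) increases a bound on the failure probability that is at least $q$ by a factor of at most $1+Cu_d$ per layer. Since $u_{d+1}/u_d\ge1+cu_d$, the total increase is at most a fixed power of the increase in $u$. Thus a bound $q$ on the range $u_d\le a$ implies a bound $1/2$ on the range $u_d\le aN^{c'}$, for a constant $c'>0$.

Now suppose order $k-1$ has failure probability at most $1/2$ on $u_d\le a'$. For $u_d\le\min(a',u_*)/\Lambda$, a backup rescues a clause with probability at least one half. Induction on $d$ gives
$$q_d^{(k)}\le p+q\left(1+Cu_d-\tfrac14c\Lambda u_{d-1}\right)\le q,$$
provided $\Lambda$ is large.

Each additional order therefore extends the range of the bound $q$ by a factor $N^{c'}/\Lambda$, until it reaches $u_*/\Lambda$. A constant order suffices. Only boundedly many layers remain, so the root fails with probability $O(q)$, whatever its layer.

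If the root works, choose a working child at every deep clause, recursively. These nodes together with $I$ form a flippable set: flip $I$ first and then the chosen nonleaves from the bottom upward.

Thus all but $o(N)$ variables in the layers beyond $D$ are unfrozen w.h.p. Section III covers all but $o(N)$ variables in the earlier layers, and at most $\omega N$ variables lie in no layer. Since $\omega$ was arbitrary, part (a) of the Theorem follows. ∎

## VI. Uniformly random solutions of not-all-equal formulas

A not-all-equal (NAE) constraint is a clause together with the clause obtained by negating all its literals. Consider $\alpha N$ such constraints on distinct random $K$-sets, with independent uniform signs. Put $\alpha_c=(2^{K-1}-1)z_c/K$.

**Corollary.** *Let $K\ge6$, $\theta_K<\theta<1/2$ and $\alpha=\alpha_c-N^{-\theta}$. W.h.p. a uniformly random solution of a random NAE formula is completely whitable, and its cluster has at least $(\rho-o(1))N$ frozen variables.*

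*Proof.* In the planted NAE model, the clauses with one true literal and those with two come from different constraints. Together they form a formula as in Sec. II, with $z=\alpha K/(2^{K-1}-1)$ up to fluctuations of order $N^{-1/2}$. The remaining clauses do not affect whitening and can only freeze more variables. The Theorem proves the planted statement.

To transfer it, let $\mathcal Z$ count solutions and put $\mathcal R=\mathcal Z/\mathbb E[\mathcal Z\mid M]$, where $M$ is the number of constraints. Theorem 2.7 of Ref. [12] states that, with Poisson $M$ at any fixed density below condensation, $\mathcal R$ converges in law to an almost surely positive variable.

The condensation density is at least $2^{K-1}\ln2-1-\frac12\ln2$ [12,13]. This exceeds $\alpha_c$ for $K\ge6$, since then $z_c/K<0.64$.

As constraints are added, $\mathcal R$ is a nonnegative martingale. Compare our density with a slightly larger fixed one, where the ratio is $\mathcal R'$. Markov's inequality gives
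$$\mathbb P(\mathcal R\le a)\le\sqrt a+\mathbb P(\mathcal R'\le\sqrt a).$$
The right side tends to zero as $N\to\infty$ and then $a\to0$.

Finally, $\mathcal R$ is the density of the planted formula–solution pair with respect to the uniform pair. An event of planted probability $o(1)$ thus has uniform probability at most $\mathbb P(\mathcal R\le a)+o(1)/a$. ∎

## VII. Conclusion

Both freezing mechanisms proposed in Ref. [1] occur for typical planted solutions when clauses with two true literals have positive density. They share a limiting threshold but are separated by $N^{1-\theta_K+o(1)}$ clauses. Between the two transitions, whitening marks every variable, yet a fraction $\rho$ of the variables cannot be changed without an extensive rearrangement. For $K=3$ and $N=10^6$, the scale $N^{-\theta_3}$ is only about $0.003$ in $z$, so this interval is easy to miss numerically.

The theorem does not describe the crossover at $\theta=\theta_K$. It also does not cover uniformly random solutions of ordinary random $K$-SAT, or the solutions returned by survey propagation and WalkSAT.
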